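# How Interval Width Determines the Effort of Branch and Bound in Random Minmax Regret Item Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns selecting half of $n$ items under the minmax regret criterion, with $k$ interval scenarios whose intervals have width at most $d$. The intervals are independent, with densities comparable to the uniform one, and $k$ and $d$ are fixed. It is shown that, with high probability, the smallest branch and bound tree for the standard mixed integer model has $2^{\Theta(dn)}$ leaves if $k=1$ and $2^{\Theta(d^2n)}$ leaves if $k\ge2$. The lower bound allows arbitrary disjunctions on the binary variables, but no additional cuts involving the continuous ones. The same estimates hold for the number of ordinary scenarios needed to preserve the optimal value. Nevertheless, these instances can be solved exactly in expected polynomial time. An exponential lower bound is also proved for random shortest path problems in layered graphs of fixed width.

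**Keywords** Discrete optimization, minmax regret, interval scenarios, branch and bound, random instances

**JEL classification** C61, C63

## 1. Introduction

A decision maker who does not know the costs can treat them as chosen by nature and look for a solution with the smallest maximal regret. Kasperski (2008) proposed to let nature choose from a union of $k$ boxes, called *interval scenarios*. The choice of a box represents a structural uncertainty, and the intervals within it represent a local one. He gave a mixed integer programming (MIP) model for this problem and tested it on random instances of selecting $\lceil n/2\rceil$ out of $n$ items.

One outcome of these tests was left unexplained. The running time grew sharply with the maximal width $d$ of the intervals, although the numbers of variables and constraints do not depend on $d$. For $n=100$ and $k=4$, tripling the width raised the average time from 9 to 1074 seconds. Kasperski conjectured that other problems would be affected by the same factors. We ask what law connects the effort with $d$, and whether this effort is caused by the problem or by the method.

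The usual exact methods for interval regret problems are branch and bound on a dualized model (Yaman et al. 2001) and scenario generation, also known as Benders decomposition (Montemanni and Gambardella 2005). Finite convergence of the latter is known (Assunção et al. 2020), and hard instances have been studied experimentally (Goerigk and Khosravi 2022). We know of no earlier proof that either method is exponential on random instances of these problems. Selecting items is polynomially solvable for one interval scenario and NP-hard for two ordinary scenarios (Averbakh 2001, Conde 2004).

The closest results come from integer programming. Dey et al. (2021) showed that random packing programs with a fixed number of constraints have polynomial trees with good probability. Dadush and Tiwari (2020) proved an exponential lower bound for general disjunctions on a specially constructed polytope, which has a compact mixed integer description. Dey et al. (2023) extended it to random perturbations with exponentially many constraints. Gläser and Pfetsch (2023) obtained bounds $2^{n^{\Omega(1)}}$ for compact pure integer programs, including random ones. Our model has continuous variables, so we do not improve the last result. We obtain matching exponents, up to constant factors, for a model of linear size on the kind of instances used to test it.

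For fixed $k$ and $d$, and independent intervals with densities comparable to the uniform one, the exponent is of order $dn$ when $k=1$ and $d^2n$ when $k\ge2$. Thus, for narrow intervals and large $n$, a second interval scenario makes the smallest tree exponentially *smaller*, even though it makes the problem NP-hard. The exponential effort is caused by the methods, since another algorithm solves the same instances in expected polynomial time.

Section 2 recalls the model and defines the measures of effort. Section 3 contains the lower bounds, including one for shortest paths. Section 4 gives the matching tree and the polynomial algorithm.

## 2. The minmax regret model and its relaxation

Let $\Phi$ be a family of feasible subsets of $\{1,\dots,n\}$. We identify sets with their characteristic vectors and write $P$ for the convex hull of $\Phi$. Under a cost vector $\mathbf c$, the optimal cost is $\hat F(\mathbf c)$ and the regret of $X$ is $D(X,\mathbf c)=\mathbf c\cdot X-\hat F(\mathbf c)$.

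The $j$-th interval scenario is the product of intervals $[l_i^j,u_i^j]\subseteq[0,1]$, and $\tilde\Gamma$ is the union of the $k$ interval scenarios. Let $D^j(X)$ be the maximal regret of $X$ in the $j$-th of them. Put $D(X)=\max_jD^j(X)$ and $OPT=\min_{X\in\Phi}D(X)$.

For $x,y\in P$ define $c_i^j(x)=l_i^j+(u_i^j-l_i^j)x_i$ and

$$R^j(x,y)=\sum_i\big[u_i^jx_i-c_i^j(x)y_i\big]=\sum_i\big[u_i^jx_i(1-y_i)-l_i^jy_i(1-x_i)\big],$$

$$f^j(x)=\max_{Y\in\Phi}R^j(x,Y),\qquad f(x)=\max_jf^j(x).$$

Then $f^j(X)=D^j(X)$ for $X\in\Phi$. The MIP model is obtained by dualizing the maximization over $Y$. Hence $f(x)$ is the value of its linear relaxation at a fixed $x$. It is also the maximal expected regret of a mixed strategy with mean $x$ (Mastin et al. 2015).

**Example 1.** Suppose that one of two items must be chosen and both have the cost interval $[0,d]$. Each solution has maximal regret $d$, whereas $f(s,1-s)=d\max\{s,1-s\}$. Mixing two similar items halves the regret, because nature does not know which one to punish. □

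### 2.1 Measures of effort

Let $N(\lambda)$ be the smallest number of convex subsets of $P$ which cover $\Phi$ and on each of which $f\ge\lambda$. This number bounds the effort of both exact methods from below.

First, consider a branch and bound tree whose disjunctions and additional valid cuts involve only $x$. Its leaves are convex sets covering $\Phi$. If it proves the bound $\lambda$, then it has at least $N(\lambda)$ leaves.

Second, suppose that a finite set $\Gamma\subseteq\tilde\Gamma$ satisfies $\min_X\max_{\mathbf c\in\Gamma}D(X,\mathbf c)\ge\lambda$. If $\mathbf c$ lies in box $j$ and $Y$ is optimal under $\mathbf c$, then $\mathbf c\cdot x-\hat F(\mathbf c)\le R^j(x,Y)\le f(x)$. The sets $\{x\in P:\mathbf c\cdot x-\hat F(\mathbf c)\ge\lambda\}$ therefore show that $|\Gamma|\ge N(\lambda)$. So scenario generation needs at least $N(\lambda)$ scenarios, however its master problems are solved.

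Let $S$ be the smallest size of such a set $\Gamma$ for $\lambda=OPT$. Let $T$ be the smallest number of leaves in a tree that proves the bound $OPT$ by branching on single variables $x_i$. Then

$$N(OPT)\le T,\qquad N(OPT)\le S\le(n+1)T.\tag{1}$$

The last inequality follows from Helly's theorem, as in Dadush and Tiwari (2020). Within a leaf, the convex sets $\{x:R^j(x,Y)<OPT\}$ have no common point, so some $n+1$ or fewer of them have none. For each corresponding pair $(j,Y)$, take the scenario $\mathbf c$ equal to $l^j$ on $Y$ and to $u^j$ elsewhere. It satisfies $D(X,\mathbf c)\ge R^j(X,Y)$ for all $X$.

### 2.2 Selecting items

From now on, except in Lemma 2 and Section 3.2, $\Phi$ consists of all sets of $p$ items. The MIP model is

$$\begin{aligned}\min\ &\lambda\\ &\textstyle\sum_iu_i^jx_i-p\theta_j+\sum_i\pi_i^j\le\lambda&&\text{for all }j,\\ &\theta_j-\pi_i^j\le c_i^j(x),\quad\pi_i^j\ge0&&\text{for all }i,j,\\ &\textstyle\sum_ix_i=p,\quad x\in\{0,1\}^n.\end{aligned}$$

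After eliminating $\pi$, item $i$ contributes $(u_i^j-\theta)x_i+(\theta-c_i^j(x))^+$ to constraint $j$, where $\theta=\theta_j$. Checking the three possible positions of $\theta$ shows that this is the larger of $(u_i^j-\theta)^+x_i$ and $(\theta-l_i^j)^+(1-x_i)$. Consequently

$$f^j(x)=\min_\theta\big[L^j(x,\theta)-G^j(x,\theta)\big],\tag{2}$$

where

$$L^j(x,\theta)=\sum_i\big[(u_i^j-\theta)^+x_i+(\theta-l_i^j)^+(1-x_i)\big],$$

$$G^j(x,\theta)=\sum_i\min\big\{(u_i^j-\theta)^+x_i,\ (\theta-l_i^j)^+(1-x_i)\big\}.$$

The minimum is attained at $\theta^j(x)$, the $p$-th smallest of the numbers $c_i^j(x)$.

The term $G^j$ is the gain from mixing. Item $i$ contributes to it only if $x_i$ is fractional and $l_i^j<\theta<u_i^j$. The function $L^j$ is affine in $x$. We call its coefficient

$$a_i^j(\theta)=(u_i^j-\theta)^+-(\theta-l_i^j)^+\ \in\ [l_i^j-\theta,\ u_i^j-\theta]\tag{3}$$

the *slope* of item $i$ in scenario $j$. It is 1-Lipschitz in each endpoint.

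### 2.3 Random instances

Fix $k\ge1$, $d\in(0,1]$ and $\Lambda\ge1$, and let

$$\Omega=\{(l,u):0\le l\le u\le1,\ u-l\le d\}.$$

In the *family* $(n,k,d)$ we have $p=\lceil n/2\rceil$, and all intervals are independent. The intervals of scenario $j$ have a common density on $\Omega$, with values between $1/(\Lambda d)$ and $\Lambda/d$. Kasperski (2008) does not specify his distribution. The uniform one is covered by $\Lambda=2$.

Both endpoints and the midpoint of an interval have densities at most $\Lambda$. The lower endpoint has density at least $1/\Lambda$ on $[0,1-d]$.

We write $\kappa=\min\{k,2\}$. The letters $\alpha$ and $C$ denote positive constants that depend only on $k$ and $\Lambda$ and may change from line to line. *With high probability* means with probability tending to 1 as $n\to\infty$.

The *data* of item $i$ form a point $z_i\in\Omega^k\subset\mathbb R^{2k}$. Split the items in advance into $k$ groups of nearly equal size. Polyhedra defined by a bounded number of strict or weak inequalities form a class of finite VC dimension. The uniform law of large numbers (Vapnik and Chervonenkis 1971) thus gives the following property with high probability.

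**(U)** Uniformly over all polyhedra $Q$ defined by at most $10k$ inequalities, the number of items with data in $Q$ is $n\Pr(Q)+o(n)$. Within each group it is $(n/k)\Pr(Q)+o(n)$.

Because of the uniformity, $Q$ may depend on the instance. In the proofs for the family $(n,k,d)$ we assume that (U) holds, that all endpoints are distinct, and that $n$ is large.

Let $\mu_j$ be the $p$-th smallest lower endpoint in scenario $j$, and let $Y_j=\{i:l_i^j\le\mu_j\}$. Put $\gamma=1/(4\Lambda)$.

**Lemma 1.** *If $k\ge2$, then $OPT\ge\alpha_0n$, where $\alpha_0=\gamma/34$.*

*Proof.* For every $X\in\Phi$,

$$D^j(X)\ge D(X,l^j)=\sum_{i\in X\triangle Y_j}|l_i^j-\mu_j|.$$

By (U), each of the conditions $l^1\le\mu_1-\gamma$ and $l^2\ge\mu_2+\gamma$ has probability at least $1/4-o(1)$. So at least $n/17$ items satisfy both. Such an item belongs to $Y_1\setminus Y_2$ and contributes at least $\gamma$ to one of the sums for $j=1,2$. □

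## 3. Lower bounds

We will find many copies of Example 1 around an optimal solution. The next lemma turns them into a lower bound, for any $\Phi$. It is an entropy version of the argument of Dey et al. (2023) that a leaf with many integer points also contains a forbidden convex combination of them.

**Lemma 2.** *Let $s\mapsto x(s)$ be an affine map from $[0,1]^q$ to $P$ that sends $\{0,1\}^q$ into $\Phi$. Let the coordinates be partitioned into classes of size $m$. Suppose that $f(x(s))<\lambda$ whenever*

$$\sum_{t\in J}\min\{s_t,1-s_t\}\ge m/8\quad\text{for every class }J.\tag{4}$$

*Then $N(\lambda)\ge2^{0.4m}$.*

*Proof.* Take a convex set on which $f\ge\lambda$. Let $Z$ consist of the $s\in\{0,1\}^q$ mapped into it, and suppose that $Z\ne\emptyset$. The centroid $\bar s$ of $Z$ is also mapped into this set, so it violates (4) for some class. Let $h$ be the binary entropy function. Subadditivity of entropy and concavity of $h$ give

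$$\log_2|Z|\le\sum_th(\bar s_t)\le q-m+m\,h(1/8)\le q-0.4m.$$

Hence at least $2^{0.4m}$ such sets are needed. □

### 3.1 Selecting items

Fix an optimal solution $X$ and put $\theta_j=\theta^j(X)$. In this subsection the slopes in scenario $j$ are taken at $\theta_j$. By (2), we have $D^j(X)=L^j(X,\theta_j)$ and $D^j(X')\le L^j(X',\theta_j)$ for all $X'\in\Phi$. An exchange of two items therefore shows the following.

**(M)** There are no $i\in X$ and $i'\notin X$ such that $a_{i'}^j<a_i^j$ for all $j$.

Call scenario $j$ *active* if $D^j(X)\ge OPT/2$. At least one scenario is active.

**Lemma 3.** *There is $\delta\in(0,1/2]$, depending only on $k$ and $\Lambda$, such that for every active $j$ there exist:*

*(i) an item $i^+\in X$ with $u^j\ge\theta_j+\delta d$ and $l^h>\delta$ for all $h\ne j$;*

*(ii) an item $i^-\notin X$ with $l^j\le\theta_j-\delta d$ and $u^h<1-\delta$ for all $h\ne j$.*

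*Proof.* Let $U=\{i\in X:u_i^j>\theta_j\}$ and $V=\{i\notin X:l_i^j\le\theta_j\}$. Exactly $p$ items satisfy $c_i^j(X)\le\theta_j$. Hence $|U|=|V|$ and

$$D^j(X)=\sum_{i\in U}u_i^j-\sum_{i\in V}l_i^j\le|U|.$$

If $k\ge2$, Lemma 1 gives $|U|=|V|\ge\alpha_0n/2$. At most $k\Lambda\delta n+o(n)$ items of $U$ fail (i), and the same holds for $V$ and (ii). So a small $\delta$ suffices.

If $k=1$, then $\theta_1$ lies between the $p$-th smallest lower endpoint and the $p$-th smallest upper endpoint. By (U), $\gamma\le\theta_1\le1-\gamma$. The square $(\theta_1-\gamma d,\theta_1)\times(\theta_1,\theta_1+\gamma d)$ lies in $\Omega$ and has probability at least $\gamma^2d/\Lambda$. All items in it belong to $U\cup V$, so $|U|=|V|\ge\alpha dn$. At most $\Lambda\delta dn+o(n)$ items of either set fail the required condition, and again a small $\delta$ suffices. □

Put $\sigma=\delta d/4$. The difference between one and several interval scenarios arises in the next lemma.

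**Lemma 4.** *For every active $j$, group $j$ contains at least $\alpha d^\kappa n$ disjoint pairs of items such that in each pair:*

*(i) exactly one item belongs to $X$;*

*(ii) both intervals in scenario $j$ contain $[\theta_j-\sigma,\theta_j+\sigma]$;*

*(iii) the two slopes differ by at most $\sigma/(8k)$ in every scenario.*

*Proof.* We construct a region whose items are all in $X$, and move it in small steps to a region that has no item of $X$.

Write $\theta=\theta_j$, $\rho=\min\{\theta,d-4\sigma\}$ and $\rho'=\min\{1-\theta,d-4\sigma\}$. Lemma 3 implies $\rho,\rho'\ge4\sigma$. Define $Q\subset\mathbb R^{2k}$ by

$$\begin{aligned}&\theta-\rho\le l^j<\theta-\rho+\sigma,&&\theta+\sigma\le u^j<\theta+2\sigma,\\ &0\le l^h<\delta/2,&&0\le u^h-l^h<\sigma\qquad(h\ne j).\end{aligned}$$

Let $\Delta$ be the vector with components $(\rho-2\sigma,\rho'-2\sigma)$ in scenario $j$ and $(1-\delta,1-\delta)$ in every other scenario. Both $Q$ and $Q+\Delta$ lie in the convex set

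$$\{z\in\Omega^k:\ l^j\le\theta-\sigma,\ u^j\ge\theta+\sigma\},$$

and so do all intermediate translates.

In scenario $j$, an item with data in $Q$ has slope at most $3\sigma-\rho$, while $i^+$ has slope at least $4\sigma-\rho$. In every other scenario its interval lies strictly below that of $i^+$. By (3) and (M), this item belongs to $X$.

Similarly, an item with data in $Q+\Delta$ has slope at least $\rho'-3\sigma$ in scenario $j$, while $i^-$ has slope at most $\rho'-4\sigma$. Its other intervals lie strictly above those of $i^-$. So it does not belong to $X$.

Let $\eta=\sigma/(32k)$ and $M=\lceil\|\Delta\|_\infty/\eta\rceil$. If $k=1$, then $\|\Delta\|_\infty\le d$ and $M\le C$. If $k\ge2$, then $M\le C/d$.

Choose a leading coordinate: $l^1$ if $k=1$, and $l^h$ for some $h\ne j$ otherwise. Its range in $Q$ is a half-open interval no longer than the corresponding component of $\Delta$. Let $Q'$ be the part of $Q$ in which this coordinate lies in the first of $M$ equal half-open parts of its range. The sets $Q'+t\Delta/M$, for $t=0,\dots,M$, are then disjoint. The density of the data is at least $(\Lambda d)^{-k}$, and

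$$(\Lambda d)^{-k}\operatorname{vol}(Q')=\frac{\sigma^2(\delta\sigma/2)^{k-1}}{(\Lambda d)^kM}\ge\frac{\alpha d}{M}\ge\alpha d^\kappa.\tag{5}$$

Cut $Q'$ into cells by a grid of mesh $\eta$. Their number is bounded independently of $n$. For a cell $W$, property (U) shows that every translate $W+t\Delta/M$ contains at least

$$(n/k)(\Lambda d)^{-k}\operatorname{vol}(W)-o(n)$$

items of group $j$. Form this many disjoint chains, each taking one item from every translate. By (5), all cells together give at least $\alpha d^\kappa n$ disjoint chains.

Each chain starts in $X$ and ends outside $X$, so it has two consecutive items satisfying (i). They also satisfy (ii). Their data differ by at most $2\eta$ in each coordinate, so their slopes differ by at most $4\eta=\sigma/(8k)$. □

**Theorem 1.** *There is $\alpha>0$, depending only on $k$ and $\Lambda$, such that for every fixed $d\in(0,1]$ an instance of the family $(n,k,d)$ satisfies, with high probability,*

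$$N\big(OPT-\alpha d^{\kappa+1}n\big)\ge2^{\alpha d^\kappa n}.$$

*Proof.* For each active scenario take a class of $m$ pairs from Lemma 4, where $\alpha d^\kappa n\le m\le\alpha_0n$. There are $q\le km$ pairs in total, and they are disjoint.

If pair $t$ consists of $i\in X$ and $i'\notin X$, put $x_i(s)=1-s_t$ and $x_{i'}(s)=s_t$. Keep the other coordinates as in $X$. By Lemma 4(iii),

$$L^j(x(s),\theta_j)\le D^j(X)+\sigma m/8\quad\text{for all }j.$$

Suppose that $s$ satisfies (4). If $j$ is active, each item of pair $t$ in its class contributes at least $\sigma\min\{s_t,1-s_t\}$ to $G^j(x(s),\theta_j)$. Hence $G^j(x(s),\theta_j)\ge\sigma m/4$, and (2) gives

$$f^j(x(s))\le OPT-\sigma m/8.$$

If $j$ is not active, then $k\ge2$ and $f^j(x(s))\le OPT/2+\sigma m/8$. This implies the same bound, because $m\le OPT$ by Lemma 1. It remains to apply Lemma 2 with $\lambda=OPT-\sigma m/16$. □

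Since $OPT\le n$, exponential effort is needed even to close the gap to a sufficiently small fixed percentage.

### 3.2 Shortest paths

Consider a directed graph with a source, $n$ layers of $b\ge2$ nodes each, and a sink, with all arcs between consecutive layers. Let $\Phi$ be the set of source-sink paths. The intervals of the arcs are drawn as in Section 2.3.

**Theorem 2.** *For fixed $k$, $\Lambda$, $b\ge2$ and $d\in(0,1]$, there is $\beta>0$ such that these instances satisfy $N(OPT-\beta n)\ge2^{\beta n}$ with high probability.*

*Proof.* Take $\lfloor n/5\rfloor$ disjoint blocks of consecutive layers $V_0,\dots,V_4$. In each block mark nodes $v_1\in V_1$, $v_2,v_2'\in V_2$ and $v_3\in V_3$. Put $\omega=d/20$ and $\varepsilon=\omega/64$. Call a block *good* if in all $k$ scenarios:

- the arcs $v_1v_2$ and $v_1v_2'$ have $l\le\varepsilon$ and $\omega-\varepsilon\le u\le\omega$;
- the arcs $v_2v_3$ and $v_2'v_3$, all arcs entering $v_1$, and all arcs leaving $v_3$ have $u\le\varepsilon$;
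- all other arcs inside the block have $l\ge1/2$.

Blocks are good independently, with a positive probability that does not depend on $n$. So with high probability the number $m$ of good blocks is linear in $n$.

A path using an arc of the third kind can be rerouted inside the block so that it becomes strictly cheaper under every cost realization. Hence an optimal solution $X$ uses one of the routes $v_1v_2v_3$ and $v_1v_2'v_3$ in every good block. So does every shortest path under any realization.

Let $x(s)$ arise from $X$ by moving a fraction $s_t$ of the flow to the other route in good block $t$. A maximizer of $R^j(x(s),\cdot)$ is a shortest path under the realization $c^j(x(s))$. The maximization therefore separates over the good blocks:

$$f^j(x(s))=D^j(X)+\sum_t\big[\max\{\xi_t^j(1-s_t),\zeta_t^js_t\}-\xi_t^j\big].$$

Each of $\xi_t^j$ and $\zeta_t^j$ is the upper cost of one route minus the lower cost of the other, so it lies in $[\omega-3\varepsilon,\omega+\varepsilon]$. Thus term $t$ is at most $4\varepsilon-\omega\min\{s_t,1-s_t\}$. Under (4), with a single class, we get $f(x(s))\le OPT-\omega m/16$. Lemma 2 completes the proof. □

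## 4. Solving the random selecting items problem

### 4.1 A branch and bound tree of matching size

For every $x\in P$ we have $\theta^j(x)\in[\mu_j,\mu_j+d]$. Let

$$A=\{i:\ |l_i^j-\mu_j|\le d\text{ for some }j\}.$$

By (U), $|A|\le Cdn$. If $i\notin A$, then $\theta^j(x)\notin[l_i^j,u_i^j]$ for all $j$ and $x$. So only the items of $A$ can give a gain from mixing. Let $\operatorname{fr}(x)$ be the number of $i\in A$ with fractional $x_i$.

**Lemma 5.** *For every $x\in P$ it holds that $OPT\le f(x)+d\operatorname{fr}(x)+k+1$.*

*Proof.* Put $\theta_j=\theta^j(x)$. By (2), $L^j(x,\theta_j)\le f(x)+d\operatorname{fr}(x)$. The polytope

$$\{x'\in P:\ L^j(x',\theta_j)\le L^j(x,\theta_j)\text{ for all }j\}$$

has a vertex with at most $k+1$ fractional coordinates. Round them, preserving their sum. All slopes lie in $[-1,1]$, so each $L^j$ grows by at most $k+1$. Finally, $D^j\le L^j$ on $\Phi$. □

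We also need reduced costs at the nodes of a tree. Let $P'$ be a nonempty face of $P$ obtained by fixing the variables in a set $B\subseteq A$, and let $x$ minimize $f$ on $P'$.

**Lemma 6.** *There are a probability vector $w$, a number $\tau$ and costs $\hat c_i^j\in[l_i^j,u_i^j]$, which are endpoints for $i\notin A$, with the following properties. Put $r_i=\sum_jw_j\hat c_i^j-\tau$. For $i\notin B$, we have $x_i=0$ if $r_i>0$ and $x_i=1$ if $r_i<0$. Moreover, for all $x'\in P'$,*

$$f(x')\ge\sum_jw_jf^j(x')\ge f(x)+\sum_{i\notin B}|r_i|\,|x_i'-x_i|.\tag{6}$$

*Proof.* By linear programming duality, some convex combination of the functions $R^j(\cdot,Y)$ attaining $f(x)$ at $x$ is minimized over $P'$ at $x$. Write it as $\sum_jw_jR^j(\cdot,y^j)$, where $y^j\in P$ maximizes $R^j(x,\cdot)$.

The coefficient of $x_i$ in $R^j(\cdot,y^j)$ is $\hat c_i^j=u_i^j(1-y_i^j)+l_i^jy_i^j$. For $i\notin A$ we have $c_i^j(x)\ne\theta^j(x)$, so $y_i^j\in\{0,1\}$.

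Let $\tau$ be the multiplier of the cardinality constraint. The sign conditions are complementary slackness. The combination equals $f(x)+\sum_{i\notin B}r_i(x'_i-x_i)$ at $x'$, which gives (6). □

Every probability vector $w$ has a component of at least $1/k$. Hence, for all $\tau$ and $\eta>0$,

$$\Pr\Big(\Big|\sum_jw_je^j-\tau\Big|\le\eta\Big)\le2k\Lambda\eta,\tag{7}$$

where each $e^j$ is a prescribed endpoint, lower or upper, of a random interval in scenario $j$.

Branching on all of $A$ would give the exponent $dn$. For $k\ge2$ a much smaller set is enough. The reason is that the hyperplane separating selected from rejected items hardly moves between the nodes that cannot be pruned.

**Lemma 7.** *There is $d_0>0$, depending only on $k$ and $\Lambda$, such that for $d\le d_0$ some set $B\subseteq A$ with $|B|\le Cd^\kappa n$ has the following property. On every face obtained by fixing $B$ on which $\min f<OPT$, the reduced costs satisfy $|r_i|>d$ for all $i\in A\setminus B$. Moreover, some minimizer $x^0$ of $f$ on $P$ has $\operatorname{fr}(x^0)\le|B|$.*

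*Proof.* For $k=1$ take $B=A$. Let $k\ge2$. Apply Lemma 6 to $P$ itself, obtaining $x^0,w^0,\tau^0$ and $r^0$. Write $l_i=(l_i^1,\dots,l_i^k)$ and $g^0(z)=w^0\cdot z-\tau^0$. Then $|r_i^0-g^0(l_i)|\le d$. Lemma 5 and the bound on $|A|$ give

$$f(x^0)\ge OPT-Cd^2n.\tag{8}$$

We take

$$B=\{i\in A:\ |g^0(l_i)|\le Kd\},$$

where the constant $K\ge1$ is chosen at the end. None of the constants $C$ below depends on $K$. If $x_i^0$ is fractional, then $r_i^0=0$, so $\operatorname{fr}(x^0)\le|B|$.

*The size of $B$.* We have $D^j(Y_j)\le dn$ and $D(Y_j)\le n$. Inequality (6) with $x'=Y_j$, together with (8) and Lemma 1, yields

$$\alpha_0n-Cd^2n\le dn+(1-w_j^0)n.$$

For small $d$ it follows that for every $j$ some $h\ne j$ has $w_h^0\ge\alpha_0/(2k)$. Conditioning on all coordinates except $l^h$, we obtain

$$\Pr\big(|l^j-\mu_j|\le d,\ |g^0(l)|\le Kd\big)\le CKd^2.$$

By (U), $|B|\le CKd^2n$.

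*Comparing a node with the root.* Consider a face obtained by fixing $B$, with a minimizer $x$ such that $f(x)<OPT$. Take $w,\tau,r$ from Lemma 6 and put $g(z)=w\cdot z-\tau$. Inequality (6) at the root and (8) give

$$\sum_i|r_i^0|\,|x_i-x_i^0|\le Cd^2n.\tag{9}$$

Call item $i$ *regular* if $i\notin A$, $|g^0(l_i)|>2d$ and $|g(l_i)|>2d$. By (7) and (U), all but $Cdn$ items are regular. For a regular item, $|r_i^0|>d$, and $x_i^0$ and $x_i$ are the indicators of $g^0(l_i)<0$ and $g(l_i)<0$. By (9), these indicators differ for at most $Cdn$ regular items. Using (U) and $\sum_ix_i^0=p$, we see that the half-spaces $H^0=\{g^0<0\}$ and $H=\{g<0\}$ satisfy

$$|\Pr(l\in H^0)-1/2|\le Cd,\qquad\Pr(l\in H^0\triangle H)\le Cd.\tag{10}$$

*Comparing the hyperplanes.* Let $\gamma'=1/(8k\Lambda)$. The cube $[\gamma',1-\gamma']^k$ has probability at least $3/4$. For small $d$, (10) shows that it meets both $H^0$ and its complement. So it contains a point $z_0$ with $g^0(z_0)=0$.

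If $d\le\gamma'/2$, the density of $l$ is at least $\Lambda^{-k}$ on the Euclidean ball with center $z_0$ and radius $\gamma'/2$. We measure all volumes inside this ball. By (10), $\operatorname{vol}(H^0\triangle H)\le Cd$.

Both $H^0$ and $H'=\{g<g(z_0)\}$ halve the ball, and $H$ and $H'$ are nested. Therefore $\operatorname{vol}(H\triangle H')\le Cd$. For small $d$, this means that the hyperplane $g=0$ is at distance at most $Cd$ from $z_0$. It also follows that $\operatorname{vol}(H^0\triangle H')\le Cd$, and this volume is proportional to the angle between $w^0$ and $w$. Consequently

$$\left|\frac{g^0(z)}{\|w^0\|_2}-\frac{g(z)}{\|w\|_2}\right|\le Cd\qquad\text{for all }z\in[0,1]^k.$$

Both norms lie in $[k^{-1/2},1]$. So we can choose $K$, depending only on $k$ and $\Lambda$, such that $|g(z)|\le2d$ implies $|g^0(z)|\le Kd$ on $[0,1]^k$. For $i\in A\setminus B$ we then have $|g(l_i)|>2d$, and hence $|r_i|>d$. □

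**Theorem 3.** *There are $\alpha,C>0$, depending only on $k$ and $\Lambda$, such that for every fixed $d\in(0,1]$ an instance of the family $(n,k,d)$ has the following properties with high probability:*

*(i) each of $N(OPT)$, $S$ and $T$ lies between $2^{\alpha d^\kappa n}$ and $2^{Cd^\kappa n}$;*

*(ii) $\alpha d^{\kappa+1}n\le OPT-\min_Pf\le Cd^{\kappa+1}n$.*

*Proof.* The lower bounds follow from Theorem 1 and (1). For (ii), note that $N(\lambda)=1$ whenever $\lambda\le\min_Pf$.

If $d>d_0$, the upper bounds follow from (1), $T\le2^n$ and $0\le f\le n$. Let $d\le d_0$. The upper bound in (ii) follows from Lemmas 5 and 7. By (1), it remains to bound $T$. We count nodes by their reduced costs, as in Dey et al. (2021).

First branch on all variables of the set $B$ from Lemma 7. Consider a resulting face whose minimizer $x$ has $f(x)<OPT$. By Lemmas 6 and 7, $\operatorname{fr}(x)=0$. Lemma 5 gives $OPT-f(x)\le k+1$.

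Put $\eta=d^\kappa$, and call $i\notin B$ *light* if $|r_i|\le\eta$. Light items lie outside $A$, so each satisfies one of the $2^k$ conditions in (7). Thus there are at most $C\eta n$ of them. For every other item, $x_i$ is integral.

Now branch on the remaining variables in a fixed order, stopping at nodes that are empty or have a bound of at least $OPT$. A node that is split contains a point $x'$ with $f(x')<OPT$. By (6), at most $(k+1)/\eta$ variables outside $B$ that are not light have been fixed there to $1-x_i$. Hence at each depth at most

$$2^{C\eta n}(n+1)^{(k+1)/\eta}$$

nodes are split. No node is split once all variables are fixed. Summing over the depths and over the at most $2^{|B|}$ faces gives $T\le2^{Cd^\kappa n}$ for large $n$. □

In the game against nature, part (ii) gives the amount that the decision maker gains by using a mixed strategy.

### 4.2 An algorithm with expected polynomial running time

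The obstacle in Section 3.1 is the term $G^j$, which vanishes on $\Phi$. We can avoid it by enumerating the thresholds, an idea familiar from the case $k=1$ (Averbakh 2001, Conde 2004). What remains is a problem with $k$ linear objectives. We treat it by the dynamic program of Nemhauser and Ullmann (1969), following the analysis of random knapsack problems by Beier and Vöcking (2004).

**Figure 1.** An exact algorithm for selecting items

> ALGORITHM ET
>
> 1. For every choice of an item $i_j$ and an endpoint $\theta_j\in\{l_{i_j}^j,u_{i_j}^j\}$, for $j=1,\dots,k$, perform steps 2–4.
> 2. Put $W=\{i_1,\dots,i_k\}$. Give every item the vector $a_i=(a_i^1(\theta_1),\dots,a_i^k(\theta_k))$.
> 3. For all $t$ and $q$, compute the list $\mathcal L(t,q)$ of the $q$-element subsets $Z$ of the first $t$ items outside $W$ for which $\sum_{i\in Z}a_i$ is Pareto minimal among such subsets.
> 4. For all $W'\subseteq W$ and $Z\in\mathcal L(n-|W|,p-|W'|)$, record $X=W'\cup Z$ with the value $\max_jL^j(X,\theta_j)$.
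> 5. Return a recorded solution of the smallest value.

We use the following theorem of Moitra and O'Donnell (2012). Let a fixed subset of $\{0,1\}^n$ be evaluated by one fixed objective with distinct values and by $k$ linear objectives. Suppose that the coefficients of the linear objectives are independent, lie in $[-1,1]$ and have densities at most $\phi$. Then the expected number of Pareto optima is at most $2(4\phi k)^{k(k+1)/2}n^{2k}$.

Ties have probability zero, so the bound also holds for the Pareto optima of the $k$ linear objectives alone.

**Theorem 4.** *ALGORITHM ET returns an optimal solution for every instance and every $1\le p\le n$. Suppose that $k$ is fixed, the intervals are independent, and their endpoints and midpoints have densities at most $\phi$. Then the expected number of arithmetic operations and comparisons is polynomial in $n$ and $\phi$. In particular, for the family $(n,k,d)$ it is bounded by a polynomial that does not depend on $d$.*

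*Proof.* By (2), the value recorded with a solution is at least its maximal regret. Let $X$ be optimal. Every $\theta^j(X)$ is an endpoint, so these thresholds are tried in step 1. For them, $\max_jL^j(X,\theta_j)=OPT$. The appropriate final list contains a set whose sum of slopes is componentwise at most that of $X\setminus W$. So a value of at most $OPT$ is recorded, which proves correctness.

Fix the indices and the types of endpoints chosen in step 1, and condition on the data of $W$. The slopes of the other items are independent and lie in $[-1,1]$. A slope always equals $u-\theta$, $l-\theta$ or $l+u-2\theta$, so its density is at most $3\phi$. By the quoted theorem, every list has polynomial expected length.

The list $\mathcal L(t,q)$ is obtained by extending the sets of $\mathcal L(t-1,q-1)$ by item $t$, adding $\mathcal L(t-1,q)$, and deleting the dominated sets. For $\nu$ candidates, the deletion takes $O(\nu(1+\log\nu)^k)$ comparisons (Kung et al. 1975). Since $\nu\le2^n$, the work is at most $\nu$ times a polynomial in $n$. There are $(2n)^k$ choices in step 1 and $O(n^2)$ lists for each, so linearity of expectation completes the proof. □

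## 5. Conclusions

We have determined how local uncertainty affects the two standard exact methods on random selecting items problems. For fixed $k$ and $d$, and densities comparable to the uniform one, the smallest tree and the smallest sufficient scenario set have size $2^{\Theta(dn)}$ for one interval scenario and $2^{\Theta(d^2n)}$ for several. The cause is that the relaxation lets the decision maker hide from nature by mixing similar items. The same cause forces exponential effort for shortest paths in layered graphs of fixed width, which supports the conjecture of Kasperski (2008). For selecting items, enumerating the $k$ dual thresholds removes the difficulty.

The results are asymptotic and do not predict running times for a particular $n$. The lower bounds do not cover dominance tests, branching on the continuous variables, or additional cuts involving them. The dependence of the constants on $k$ remains open.
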